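# Accelerated subspace descent over the symmetric positive definite manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work develops an accelerated subspace descent algorithm for smooth, geodesically strongly convex functions of an $n\times n$ symmetric positive definite (SPD) matrix. Each iteration reads at most one entry of the gradient and changes at most two columns of a factor of the iterate. For condition number $\kappa$, Darmwal and Rajawat proved that $O(n^2\kappa\log(1/\epsilon))$ such iterations suffice. We reduce the expected count to $O(n^2\sqrt\kappa\log(1/\epsilon)+n^{7/4}\kappa\sqrt{\log n})$ whenever $\log\kappa=O(n)$, without requiring a starting point near the minimizer. On their class of structured objectives, an iteration still costs $O(n)$ operations. We also prove that every full-gradient method, randomized or not, reads $\Omega(n^2\kappa/\log\kappa)$ gradient entries in the worst case. By this measure, subspace descent can be polynomially faster than all full-gradient methods, including accelerated ones. The gain comes from low-rank steps that keep the momentum small in operator norm, which limits the effect of curvature.

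## 1 Introduction

The problem studied in this paper is
$$
\min_{X\in\mathbb P^n} f(X), \tag{1}
$$
where $\mathbb P^n$, $n\ge2$, is the manifold of real SPD matrices with the affine-invariant metric. The objective is geodesically convex (g-convex). On the sublevel set of the initial point $X_0$, it is $L$-smooth and $\mu$-strongly g-convex. We write $\kappa=L/\mu$ and $D_0=f(X_0)-\min f$.

A Riemannian gradient step for (1) uses $\Theta(n^2)$ gradient entries and $\Theta(n^3)$ operations. Darmwal and Rajawat (2023) proposed a much cheaper iteration. Their randomized Riemannian subspace descent (RRSD) algorithm stores a Cholesky factor of the iterate, reads one gradient entry, and multiplies the factor by a sparse matrix. This takes $O(n)$ operations on the class $\mathcal F$ of functions $f=g(g_1,\dots,g_J)$ whose arguments have the forms
$$
\operatorname{tr}(AX),\quad \operatorname{tr}(AX^{-1}),\quad \log\det X,\quad \operatorname{tr}(AXHX),\quad \operatorname{tr}(AX^{-1}HX^{-1}),\quad \operatorname{tr}(AXHX^{-1}), \tag{2}
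$$
with symmetric data matrices $A,H$. Their main theorem gives RRSD an iteration complexity of $O(n^2\kappa\log(D_0/\epsilon))$. The total work is therefore that of gradient descent, and they raise the use of momentum as a question for future work.

Negative curvature obstructs the usual remedy. Accelerated gradient methods attain the rate $\sqrt\kappa$ near the minimizer, but reaching that region can take almost $\kappa$ gradients (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). Splitting such a method into sparse updates leaves a term of order $n^2\kappa$, up to logarithms.

We improve both the rate and this initial term. Given a bound $D\ge D_0$, the Riemannian accelerated subspace descent (RASD) algorithm returns an $\epsilon$-accurate point after
$$
O\Big(n(n+\log\kappa)\sqrt\kappa\,\log\frac D\epsilon+n^{7/4}\kappa\sqrt{\log n}\Big) \tag{3}
$$
iterations in expectation (Theorem 10). We then show that no full-gradient method attains (3) (Theorem 11).

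Table 1 summarizes the results. A full gradient counts as $n^2$ entries, $\widetilde O$ hides logarithms, and $\zeta\asymp1+r$ is the curvature factor of a domain of radius $r$. The radius $r$ can be of order $\kappa$.

| Algorithm | Gradient entries |
|---|---|
| RRSD (Darmwal and Rajawat, 2023) | $O(n^2\kappa\log\frac1\epsilon)$ |
| Ahn and Sra (2020) | $\widetilde O(n^2\sqrt\kappa\log\frac1\epsilon+n^2\kappa)$ |
| Kim and Yang (2022) | $O(n^2\zeta\sqrt\kappa\log\frac1\epsilon)$ |
| Martínez-Rubio and Pokutta (2023) | $\widetilde O(n^2\zeta^2\sqrt\kappa\log\frac1\epsilon)$ |
| Any full-gradient method (Theorem 11) | $\Omega(n^2\kappa/\log\kappa)$ |
| **RASD (Theorem 10)** | $O(n^2\sqrt\kappa\log\frac1\epsilon+n^{7/4}\kappa\sqrt{\log n})$ |

*Table 1: Complexity of solving (1) when $\log\kappa=O(n)$. The cited accelerated methods impose their assumptions on a ball or other bounded domain.*

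RASD differs from RRSD in three respects. Its factor is not triangular, because its sparse updates include plane rotations. It needs $\mu$ and $D$ in addition to $L$. It also computes occasional eigendecompositions, whose full cost is included in (3). As in the analysis of RRSD, operation counts refer to exact arithmetic and classical matrix multiplication.

### 1.1 Related work

Gutman and Ho-Nguyen (2023) formulated subspace descent on general manifolds, and Han et al. (2024) derived cheap coordinate updates on many matrix manifolds. Darmwal and Rajawat (2026) use the power method to find rank-one descent directions on $\mathbb P^n$. None of these methods has an accelerated rate. Our low-rank step is a block version of the rank-one step, computed by randomized subspace iteration (Halko et al., 2011).

For full-gradient methods, Zhang and Sra (2018) proved local acceleration. The global results in Table 1 followed, and recent schemes include those of Zhou and Sugiyama (2026) and Zhou (2026). A square-root dependence on $\zeta$ already appears in continuous time (Alimisis et al., 2020) and for proximal iterations (Martínez-Rubio et al., 2023). The new feature of our analysis is that $\zeta$ is replaced by $1+r/\sqrt n$, up to a logarithm (Proposition 9). Our outer loop adapts Nemirovski's idea of searching along the sum of past gradients; see Diakonikolas and Orecchia (2019) for an account.

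Hamilton and Moitra (2021) proved a lower bound for noisy oracles in the hyperbolic plane. Criscitiello and Boumal (2022) treated exact oracles and obtained $\Omega(\kappa/(n\log\kappa))$ queries for deterministic methods on $\mathbb P^n$. They asked whether the factor $1/n$ and the restriction to deterministic methods can be removed. Theorem 11 removes both on $\mathbb P^n$, with accuracy measured by function value. It uses their idea of hiding the minimizer behind perturbations with small Hessian.

## 2 Notation and Background

### 2.1 Notation

For matrices, $\langle A,H\rangle=\operatorname{tr}(A^\top H)$. If $A$ has singular values $\sigma_1\ge\dots\ge\sigma_n$, then
$$
\|A\|_{\rm op}=\sigma_1,\qquad \|A\|_{S_q}=\Big(\sum_i\sigma_i^q\Big)^{1/q},\qquad \|A\|_F=\|A\|_{S_2},\qquad \|A\|_{(k)}=\Big(\sum_{i\le k}\sigma_i^2\Big)^{1/2}.
$$
The Riemannian distance is $d(\cdot,\cdot)$. All implied constants are absolute, except for a dependence on $J$ in Section 4.

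### 2.2 Background on manifold optimization

The metric at $X$ is $(\xi,\xi')\mapsto\operatorname{tr}(X^{-1}\xi X^{-1}\xi')$; see Bhatia (2007). Let $X=BB^\top$ for any invertible $B$. The geodesics through $X$ are $s\mapsto Be^{sU}B^\top$ with $U$ symmetric, and they have speed $\|U\|_F$. A *move by $V$* is the replacement $B\leftarrow Be^{V/2}$, and its *length* is $\|V\|_F$.

With $\operatorname{grad} f$ denoting the symmetric Euclidean gradient, put
$$
F(B)=B^\top\operatorname{grad}f(BB^\top)B,\qquad\text{so that}\qquad \frac{d}{ds}f(Be^{sU}B^\top)=\langle F(Be^{sU/2}),U\rangle .
$$
When $B$ is the Cholesky factor, $F(B)$ is the matrix whose entries RRSD reads.

**Assumption A1.** The function $f$ is $C^2$ and g-convex on $\mathbb P^n$. At every point of $\mathcal S=\{X:f(X)\le f(X_0)\}$, the eigenvalues of its Riemannian Hessian lie in $[\mu,L]$, where $\mu>0$.

Under A1 the set $\mathcal S$ is g-convex and compact, and $f$ has a unique minimizer $X^\star$, with value $f^\star$. Define
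$$
W(B)=\log(B^{-1}X^\star B^{-\top}),
$$
so that $\|W(B)\|_F=d(X,X^\star)$. Convexity and strong convexity along the geodesic from $X\in\mathcal S$ to $X^\star$ give
$$
\frac\mu2\|W(B)\|_F^2\le f(X)-f^\star\le-\langle F(B),W(B)\rangle . \tag{4}
$$
Replacing $B$ by $BQ$, with $Q$ orthogonal, fixes $X$ and replaces $F,W$ by $Q^\top FQ,\ Q^\top WQ$.

The next lemma is a sublevel-set version of an observation of Hamilton and Moitra (2021). It is proved in Appendix A.

**Lemma 1.** *Under A1, $D_0\le L^2/\mu$.*

In particular, no function satisfies both Hessian bounds on all of $\mathbb P^n$. This is why A1 imposes them only on $\mathcal S$, which is also all that the analysis of RRSD needs.

## 3 The Riemannian Accelerated Subspace Descent Algorithm

### 3.1 Uni-directional iterations

A *uni-directional iteration* consists of the following:

- reading at most one entry of $F(B)$;
- replacing $B$ by $BB^{\rm up}$, where $B^{\rm up}$ is invertible and equals the identity outside one principal $2\times2$ block;
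- performing $O(n)$ further operations.

Longer side computations are charged at one iteration per $n$ operations. Elementary scalar functions and Gaussian samples have unit cost. A symmetric $k\times k$ eigendecomposition costs $O(k^3)$ operations.

**Lemma 2.** *Let $1\le k\le n$. The following tasks take the stated numbers of iterations.*

1. *Computing $F(B)Y$ for $Y\in\mathbb R^{n\times k}$ takes $O(nk)$.*
2. *Moving by $Y\Lambda Y^\top$, where $Y\in\mathbb R^{n\times k}$ has orthonormal columns and $\Lambda$ is diagonal, takes $O(nk)$.*
3. *Replacing $B$ by $BQ$, for orthogonal $Q$, takes $O(n^2)$.*
4. *For diagonal $Z$, moving by $sZ$ or evaluating $\langle F(Be^{sZ/2}),Z\rangle$ takes $O(n)$.*

*Proof.* In $O(nk^2)$ operations, Givens elimination gives $Y=Q\binom{R}{0}$, where $Q$ is a product of at most $nk$ plane rotations and $R$ is triangular.

For part 1, apply these rotations to $B$, read the first $k$ columns $C$ of $Q^\top F(B)Q$, and undo the rotations. Then $F(B)Y=QCR$, which takes $O(nk^2)$ further operations.

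In part 2, $R$ is a diagonal sign matrix, so $e^{Y\Lambda Y^\top/2}=Q\operatorname{diag}(e^{\Lambda/2},I)Q^\top$. This is a product of $O(nk)$ admissible updates. Part 3 follows from the same factorization with $k=n$. Part 4 uses only column scalings and diagonal entries of $F$. ∎

### 3.2 Descent steps

Fix $\eta>0$. A move by $V$ is *steep* if $f$ is nonincreasing along its geodesic segment and decreases by at least $\frac\eta2\|V\|_F$. RASD accepts only steep moves, so the length of its path is controlled by the decrease of $f$. The lemmas in the rest of this section are proved in Appendix A.

**Lemma 3.** *Let $BB^\top\in\mathcal S$.*

1. *If $U$ is symmetric and $\langle F(B),U\rangle=\|U\|_F^2\ge\eta^2$, then the move by $-U/L$ is steep and decreases $f$ by at least $\|U\|_F^2/(2L)$.*
2. *If $Z$ is diagonal and $\|Z\|_F=1$, a line search finds $s\ge0$ such that the move by $sZ$ is steep and $\langle F(Be^{sZ/2}),Z\rangle\ge-\eta$. It takes $O(n\log(2+Ls/\eta))$ iterations.*

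Low-rank directions are obtained as follows. Write $F=F(B)$. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{n\times k}$, set $p=\lceil\log_2(8n^8)\rceil$, and let $\Pi$ be the orthogonal projector onto the range of $F^p\Omega$. The *$k$-sketch* of $F$ is
$$
U=F-(I-\Pi)F(I-\Pi).
$$

**Lemma 4.** *The $k$-sketch satisfies $\langle F,U\rangle=\|U\|_F^2$. With probability at least $1-1/n$, it also satisfies $\|U\|_F\ge\frac12\|F\|_{(k)}$. Computing $U$ in factored form and moving by $-U/L$ take $O(nk\log n)$ iterations.*

### 3.3 Momentum

RASD works in stages, each of which halves an upper bound $\Delta$ on $f(X)-f^\star$. A stage uses the parameters
$$
\begin{gathered}
r=\sqrt{2\Delta/\mu},\qquad \eta=\frac{\Delta}{44r},\qquad q=\log_2\Big(2n+\frac{\kappa}{1+r}\Big),\\
m=\Big\lceil1+\frac{rq}{\sqrt n}\Big\rceil,\qquad \nu=\big\lceil\sqrt{\kappa/m}\big\rceil,\qquad \tau=1600\nu,\\
\Gamma=\eta\sqrt\nu,\qquad \delta=\Gamma\sqrt{q/n},\qquad k=\Big\lceil\frac{\eta^2}{\delta^2}\Big\rceil=\Big\lceil\frac n{\nu q}\Big\rceil,\qquad \theta=\delta\sqrt k .
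\end{gathered} \tag{5}
$$
Here $r$ bounds the distance to $X^\star$. The stage consists of $m$ blocks of $\tau$ rounds. The thresholds $\Gamma$ and $\delta$ control the Frobenius and operator norms of the gradients that enter the momentum. Note that $q\ge2$, $n^{1/q}\le2$, $1\le k\le n$ and $\min\{\Gamma,\theta\}\ge\eta$.

The momentum is a symmetric matrix $P$, whose size is measured by
$$
K(P)=\frac{\|P\|_F^2}{\Gamma^2}+\frac{\|P\|_{S_q}^2}{32q\delta^2}.
$$
This function is convex, continuously differentiable and invariant under orthogonal conjugation. Its gradient is diagonal when $P$ is diagonal.

**Lemma 5.** *For all symmetric $P$ and $G$,*
$$
K(P-G)\le K(P)-\langle\nabla K(P),G\rangle+\frac{\|G\|_F^2}{\Gamma^2}+\frac{\|G\|_{\rm op}^2}{4\delta^2}. \tag{6}
$$
*For diagonal $P$, one can compute in $O(n^2)$ operations a diagonal matrix $\widehat P=\operatorname{Shrink}(P)$ such that*
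$$
\|\widehat P-P\|_F\le8\eta,\qquad K(\widehat P)\le K(P),\qquad K(\widehat P)+4\eta\|\nabla K(\widehat P)\|_F\le K(P)+1. \tag{7}
$$

### 3.4 The algorithm

**Stage$(B,\Delta)$.** Set the parameters (5) and run $m$ blocks. Each block sets $P=0$ and then performs $\tau$ rounds. A round consists of three steps.

1. Choose an orthogonal $Q$ that diagonalizes $P$. Set $B\leftarrow BQ$ and $P\leftarrow\operatorname{Shrink}(Q^\top PQ)$. Let $Z=\nabla K(P)/\|\nabla K(P)\|_F$, with $Z=0$ if $P=0$.
2. Repeat the following *pass*.
   - (a) If $Z\ne0$, move along $Z$ using the line search of Lemma 3.
   - (b) Compute a fresh $k$-sketch $U$ of $F(B)$. If $\|U\|_F\ge\theta$, move by $-U/L$ and start a new pass.
   - (c) Read and diagonalize $F=F(B)$. If $\|F\|_F>\Gamma$ or $\|F\|_{(k)}>2\theta$, move by $-F/L$ and start a new pass. Otherwise go to step 3.
3. Obtain $G$ from $F$ by clipping its eigenvalues to $[-2\delta,2\delta]$. Set $P\leftarrow P-G$.

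**RASD.** Start from a factor $B$ of $X_0$ and $\Delta=\min\{D,L^2/\mu\}$. While $\Delta>\epsilon$, run Stage$(B,\Delta)$ and halve $\Delta$. Return $BB^\top$.

The matrix $P$ is left unchanged during moves, so transporting the momentum requires no computation. The *path* of the algorithm means the concatenation of the geodesic segments of its accepted moves. It excludes trial points and the intermediate factors in Lemma 2.

## 4 Per-iteration Complexity for $\mathcal F$

The recursion of Darmwal and Rajawat (2023, Section 4) does not depend on $B$ being triangular. We recall it, taking $J$ to be fixed and the partial derivatives of $g$ to have unit cost.

**Proposition 6.** *For $f\in\mathcal F$, after $O(n^3)$ operations of initialization, a uni-directional iteration takes $O(n)$ operations.*

*Proof.* For each data matrix $A$, store $B^\top AB$, $B^{-1}AB^{-\top}$ and $B^{-1}AB$. Every trace in (2) is either the trace of a stored matrix or the inner product of two of them.

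Both $B^{\rm up}$ and its inverse equal the identity outside one $2\times2$ block. An update therefore changes at most two rows and two columns of each stored matrix. These matrices and the traces can be refreshed in $O(n)$ operations, and $\log\det X$ changes by $2\log|\det B^{\rm up}|$.

Substituting $Be^{sU/2}$ for $B$ and differentiating shows that $F(B)$ is a linear combination of $O(J)$ terms. Each term is the identity, a stored matrix, or a product of two stored matrices, possibly transposed. One entry therefore costs $O(n)$ operations. ∎

## 5 Convergence analysis

The analysis follows the quantity $\langle P,W\rangle$. Each round increases it as long as $f$ is far from optimal, while a bound on $P$ keeps it small. The first lemma controls its drift during a move. The distance to $X^\star$ multiplies only the *operator* norm of $P$, and this is the source of the gain in $n$.

**Lemma 7.** *Let $P$ and $U$ be symmetric with $\|U\|_F=1$, and let $W_s=W(Be^{sU/2})$. Then*
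$$
\Big|\frac d{ds}\langle P,W_s\rangle\Big|\le\|P\|_F+\|W_s\|_F\,\|P\|_{\rm op}.
$$

*Proof.* The matrix $A_s=e^{W_s}=e^{-sU/2}A_0e^{-sU/2}$ satisfies $A_s'=-\frac12(UA_s+A_sU)$. Fix $s$ and use an orthonormal eigenbasis of $W_s$, with eigenvalues $w_i$. The divided-difference formula for the derivative of the logarithm gives
$$
[W_s']_{ij}=-\frac{w_i-w_j}{e^{w_i}-e^{w_j}}\cdot\frac{e^{w_i}+e^{w_j}}2\,U_{ij}=-\frac{w_i-w_j}2\coth\Big(\frac{w_i-w_j}2\Big)U_{ij},
$$
where $x\coth x$ is read as $1$ at $x=0$. Since $1\le x\coth x\le1+|x|$, the Cauchy–Schwarz and triangle inequalities give
$$
|\langle P,W_s'\rangle|\le\|P\|_F+\tfrac12\|W_sP-PW_s\|_F\le\|P\|_F+\|W_s\|_F\|P\|_{\rm op}.\qquad∎
$$

### 5.1 One stage

Throughout this subsection, A1 holds and the stage starts at a point $X\in\mathcal S$ with $f(X)-f^\star\le\Delta\le L^2/\mu$.

By Lemmas 3 and 4, every accepted move is steep. The path therefore stays in $\mathcal S$, and (4) gives $\|W\|_F\le r$ along it. Every pass that does not end its round decreases $f$ by at least $\eta^2/(2L)$, so the stage terminates.

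**Proposition 8.** *For every outcome of the sketches, the stage ends at a point with $f-f^\star\le\Delta/2$.*

*Proof.* **The clipped gradient.** In step 3 we have $\|F\|_{(k)}\le2\delta\sqrt k$. Hence $\sigma_k(F)\le2\delta$, and at most $k-1$ eigenvalues are clipped. If $k=1$, then $G=F$. If $k\ge2$, then $k\le2\eta^2/\delta^2$, and so $\|F-G\|_F\le2\theta\le2\sqrt2\,\eta$.

No move has been accepted since the last line search, so $\langle F,Z\rangle\ge-\eta$. Consequently,
$$
\|F-G\|_F\le3\eta,\qquad \|G\|_F\le\Gamma,\qquad \|G\|_{\rm op}\le2\delta,\qquad \langle G,Z\rangle\ge-4\eta. \tag{8}
$$

**The size of the momentum.** Let $P$ and $\widehat P$ be the momentum just before and just after shrinking. By (6), (8) and (7),
$$
K(\widehat P-G)\le K(\widehat P)+4\eta\|\nabla K(\widehat P)\|_F+2\le K(P)+3.
$$
Thus $K(P)\le3\tau$ at all times. Put $a=\Gamma\sqrt{3\tau}$. Then $\|P\|_F\le a$ and
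$$
\|P\|_{\rm op}\le\delta\sqrt{96q\tau}=\sqrt{32}\,\frac{aq}{\sqrt n}.
$$
By the choice of $m$,
$$
\|P\|_F+r\|P\|_{\rm op}\le\sqrt{32}\,ma. \tag{9}
$$

**Progress.** Suppose that the final gap exceeds $\Delta/2$. Then the gap exceeds $\Delta/2=22\eta r$ along the whole path. The total decrease of $f$ is less than $\Delta/2$, so steepness bounds the length of the path by $\Delta/\eta=44r$.

Consider $\Phi=\langle P,W(B)\rangle$ within a block.

- The rotation in step 1 leaves $\Phi$ unchanged.
- Shrinking lowers $\Phi$ by at most $8\eta r$, by (7).
- A move lowers $\Phi$ by at most $\sqrt{32}\,ma$ times its length, by Lemma 7 and (9).
- Step 3 raises $\Phi$ by $-\langle G,W\rangle\ge f-f^\star-3\eta r\ge19\eta r$, by (4) and (8).

Each block begins with $\Phi=0$ and ends with $\Phi\le ar$. Summing over the $m$ blocks gives
$$
11m\tau\eta r-44\sqrt{32}\,mar\le mar .
$$
Hence $11\tau\eta\le250a$. Substituting $\tau=1600\nu$ and $a=40\sqrt3\,\nu\eta$ yields $17600\le10000\sqrt3$, which is false. ∎

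**Proposition 9.** *The expected number of iterations in the stage is*
$$
O\Big(n(n+q)\sqrt{\kappa\big(1+rq/\sqrt n\big)}\Big).
$$

*Proof.* Note that $L\Delta/\eta^2=2\cdot44^2\kappa$. There are four types of passes:

- type 1 ends with a move in (b);
- type 2 ends with a move in (c) and has $\|F\|_F>\Gamma$;
- type 3 ends with a move in (c) and has $\|F\|_F\le\Gamma$;
- type 4 ends its round.

By Lemma 3, passes of types 1 and 3 decrease $f$ by at least $\theta^2/(2L)$. Passes of type 2 decrease it by at least $\Gamma^2/(2L)$, so there are $O(\kappa/\nu)$ of them. There are $m\tau$ passes of type 4. Put $T=\kappa/\nu+m\nu$. The number of passes is always at most
$$
N=\Big\lceil\frac{2L\Delta}{\theta^2}+\frac{2L\Delta}{\Gamma^2}\Big\rceil+m\tau=O\Big(\frac{\kappa n}{k\nu q}+T\Big).
$$

In a pass of type 3 we have $\|U\|_F<\theta<\frac12\|F\|_{(k)}$. By Lemma 4, this has conditional probability at most $1/n$ in each pass. The expected number of such passes is therefore at most $N/n$.

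Each execution of step 1, 2(c) or 3 costs $O(n^2)$ iterations by Lemma 2. Together these steps cost $O(n^2T+nN)$ in expectation. Step 2(b) costs $O(nkqN)$ in total.

The lengths of the line-search moves sum to at most $2\Delta/\eta$. By Lemma 3 and concavity of the logarithm, the line searches cost
$$
O\Big(nN\log\Big(2+\frac{2L\Delta}{\eta^2N}\Big)\Big)=O(nqN),
$$
where we used $N\ge m\ge(1+r)/\sqrt n$.

Since $kq\le n+q$, the expected total is
$$
O(n^2T+nkqN)=O\big(n(n+q)T\big).
$$
The choice of $\nu$ gives $T\le2\sqrt{\kappa m}+m$. Finally, $r\le\sqrt2\,\kappa$ and $q\le\log_2(2n)+\log_2(1+\kappa/r)$ imply $m=O(\kappa)$. Hence $T=O(\sqrt{\kappa m})$, which proves the claim. ∎

### 5.2 Iteration complexity

**Theorem 10.** *Suppose that A1 holds, $D\ge D_0$ and $0<\epsilon\le D/2$. Then RASD always returns a point $X$ with $f(X)-f^\star\le\epsilon$. Its expected number of uni-directional iterations is*
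$$
O\Big(n(n+\log\kappa)\sqrt\kappa\,\log\frac D\epsilon+n^{7/4}\kappa\sqrt{\log n}\Big).
$$
*For $f\in\mathcal F$, the expected number of operations is $O(n)$ times this bound.*

*Proof.* By Lemma 1, the initial value of $\Delta$ is at least $D_0$. Correctness follows from Proposition 8 by induction. There are $O(\log(D/\epsilon))$ stages.

Let $r_j,q_j$ be the parameters of stage $j$. By Proposition 9, its expected cost is at most a constant times
$$
n(n+q_j)\sqrt\kappa+n^{3/4}(n+q_j)\sqrt{\kappa r_jq_j}. \tag{10}
$$
Since $n+q_j=O(n+\log\kappa)$, the first terms of (10) sum to the first term of the theorem.

For the second terms, let $t_j=r_j/\kappa$ and $u_j=1+\log_2(1+1/t_j)$. Then $t_j\le\sqrt2\cdot2^{-j/2}$ for $j\ge0$. Also $q_j\le u_j\log_2(2n)$ and $n+q_j\le2nu_j$. Their sum is therefore at most
$$
2n^{7/4}\kappa\sqrt{\log_2(2n)}\sum_{j\ge0}t_j^{1/2}u_j^{3/2}.
$$
The series is bounded by an absolute constant, because $t_j^{1/2}u_j^{3/2}=O(t_j^{1/4})$. The operation count follows from Proposition 6. ∎

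For all $n$ and $\kappa$, this bound is $O(n^2\kappa\log(D/\epsilon))$. When $\log\kappa=O(n)$, it is smaller by a factor of order at least $\min\{\sqrt\kappa,\ n^{1/4}/\sqrt{\log n}\}$, and the factor becomes $\sqrt\kappa$ as $\epsilon\to0$. When $\kappa\le\sqrt n/\log n$, the whole bound is $O(n^2\sqrt\kappa\log(D/\epsilon))$, with no curvature penalty.

If no bound $D$ is available, one can take $D=\|F(B)\|_F^2/(2\mu)$ at the initial point. This satisfies $D_0\le D\le\kappa D_0$, so it only adds $\log\kappa$ to $\log(D_0/\epsilon)$.

## 6 Comparison with full-gradient methods

A *full-gradient method* adaptively queries points of $\mathbb P^n$, receives the exact value and gradient of $f$ at each, and outputs a point. It may use randomness and unlimited computation.

**Theorem 11.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $n\ge2$ and $\kappa\ge\kappa_0$. For every full-gradient method making at most $c\kappa/\log\kappa$ queries, there is a function satisfying A1, with $X_0=I$, $L/\mu=\kappa$ and $D_0>0$, on which the output $\widehat X$ satisfies*
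$$
\mathbb E f(\widehat X)-f^\star\ge D_0/10 .
$$
*This holds even if the method is given $\mu$, $L$ and a number $D\in[D_0,2D_0]$.*

*Proof.* Put $R=\kappa/10$ and $d(X)=d(X,I)$. For $\xi\in[-1,1]$, define
$$
v_\xi=e_1+\xi e_2,\qquad |v|_X=\sqrt{v^\top Xv},\qquad b_\xi(X)=\log|v_\xi|_X^2,\qquad a_\xi(X)=\frac{|v_\xi|_X}{|e_2|_X}.
$$
The triangle inequality gives
$$
|a_\xi-a_{\xi'}|\le|\xi-\xi'|\le a_\xi+a_{\xi'}. \tag{11}
$$

**Derivative bounds.** All derivatives below are taken at $X$ along a unit-speed geodesic. The function $u^\top Xv$ and its first two derivatives are bounded in absolute value by $|u|_X|v|_X$. Together with Cauchy–Schwarz, this gives $|b_\xi'|\le1$ and $0\le b_\xi''\le1$. Likewise, the first two derivatives of $\log a_\xi$ are bounded by $1$ in absolute value.

We also have $b_{\xi'}-b_\xi=\log(1+y)$, where
$$
y=\frac{2(\xi'-\xi)\,v_\xi^\top Xe_2+(\xi'-\xi)^2\,e_2^\top Xe_2}{v_\xi^\top Xv_\xi}.
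$$
Suppose that $|\xi'-\xi|\le\omega a_\xi(X)$ with $\omega\le1/8$. Then $|y|<1/2$, and $y,y',y''$ are $O(\omega)$. Hence
$$
b_{\xi'}-b_\xi\ \text{ and its first two derivatives are }O(\omega). \tag{12}
$$

**Construction.** Let $\omega=1/(CR)$ for a large absolute constant $C$, and put $\rho_j=\frac14(\omega/4)^{j-1}$. Let $M$ be the largest integer with $\rho_M\ge4e^{-R/8}$. Then $M=\Theta(R/\log R)$.

For $z\in\{\pm1\}^M$, set $\xi_0=0$ and
$$
\xi_j=\xi_{j-1}+z_j\omega\rho_j,\qquad \mathcal C_j=\{X:a_{\xi_{j-1}}(X)\le2\rho_j\}\qquad(1\le j\le M).
$$
The closed set $\mathcal C_j$ depends only on $z_1,\dots,z_{j-1}$. By (11),
$$
\mathcal C_{j+1}\subset\{a_{\xi_{j-1}}<\rho_j\}\subset\mathcal C_j,
$$
and the two sets $\mathcal C_{j+1}$ corresponding to $z_j=\pm1$ are disjoint.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\log2,\infty)$. Define
$$
\chi_j=\chi\big(\log(a_{\xi_{j-1}}/\rho_j)\big),\qquad h_z=b_0+\sum_{j=1}^M\chi_j\,(b_{\xi_j}-b_{\xi_{j-1}}),\qquad f_z=\tfrac12d^2+Rh_z .
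$$
Let $\ell$ be the number of sets $\mathcal C_j$ that contain $X$. In a neighborhood of $X$, we have $h_z=b_0$ if $\ell=0$, and otherwise
$$
h_z=b_{\xi_{\ell-1}}+\chi_\ell\,(b_{\xi_\ell}-b_{\xi_{\ell-1}}). \tag{13}
$$

**Verification of A1.** Suppose $\ell\ge1$. If $a_{\xi_{\ell-1}}(X)<\rho_\ell$, then $h_z=b_{\xi_\ell}$ near $X$. Otherwise (12) applies to the difference in (13). For large $C$ we therefore have $-1/(2R)\le h_z''\le2$ everywhere.

The Hessian of $d^2/2$ has eigenvalues in $[1,1+d]$ (Criscitiello and Boumal, 2022, Lemma 10). Thus $\frac12\le f_z''\le1+d+2R$.

Pointwise, $h_z$ is a convex combination of functions $b_\xi\ge-d$, so $f_z\ge d^2/2-Rd$. Moreover, $I\notin\mathcal C_1$, so $f_z(I)=0$. It follows that $d\le2R$ on $\mathcal S$ and that $D_0\le R^2/2$. Hence A1 holds with $\mu=1/2$ and $L=5R$.

**Location of the accurate points.** Let $u=v_{\xi_M}/\|v_{\xi_M}\|_2$ and $Y=\exp(-Ruu^\top)$. Then $d(Y)=R$, $|v_{\xi_M}|_Y^2\le2e^{-R}$ and $|e_2|_Y^2\ge1/2$. By (11),
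$$
a_{\xi_{M-1}}(Y)\le2e^{-R/2}+\omega\rho_M<\rho_M .
$$
Thus $h_z(Y)=b_{\xi_M}(Y)\le1-R$, and $f_z^\star\le-R^2/2+R$. In particular, $D=R^2/2$ lies in $[D_0,2D_0]$ for every $z$.

Now let $X\notin\mathcal C_M$. Every $b_\xi$ with positive weight in $h_z(X)$ has $a_\xi(X)\ge\rho_M\ge e^{-R/8}$. The Gram determinant of $v_\xi,e_2$ with respect to $X$ equals the leading $2\times2$ minor of $X$. By eigenvalue interlacing, this minor is at least $e^{-\sqrt2\,d(X)}$. Therefore
$$
|v_\xi|_X^2=a_\xi(X)\,|v_\xi|_X|e_2|_X\ge e^{-R/8-d(X)/\sqrt2},
$$
and $f_z(X)\ge d^2/2-Rd/\sqrt2-R^2/8\ge-3R^2/8$. For $R\ge40$ we conclude that
$$
f_z(X)-f_z^\star\ge R^2/10\qquad\text{for all }X\notin\mathcal C_M. \tag{14}
$$

**Information.** Draw $z$ uniformly and fix the randomness of the method. By nesting and disjointness, each $X$ has an associated word $w(X)\in\{\pm1\}^M$, not depending on $z$, such that $X\in\mathcal C_{j+1}$ forces $z_i=w_i(X)$ for all $i\le j$.

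On a query at $X$, reveal $z$ up to and including its first disagreement with $w(X)$, or all of $z$ if there is none. By (13), this information determines $f_z$ near $X$. The method then always knows a prefix of $z$, and the remaining signs are independent and uniform. Each query lengthens this prefix by at most $2$ in expectation.

Treat the output as one more query. If $\widehat X\in\mathcal C_M$, all $M$ signs are revealed. For a method making $t\le M/4-1$ queries, Markov's inequality gives
$$
\Pr(\widehat X\in\mathcal C_M)\le\frac{2(t+1)}M\le\frac12 .
$$
Average over the randomness of the method and apply (14). For some $z$, the expected error is at least $R^2/20\ge D_0/10$. ∎

At accuracy $\epsilon=D_0/20$, every full-gradient method thus reads $\Omega(n^2\kappa/\log\kappa)$ entries in the worst case. With $D\le2D_0$, RASD reads $O(n^2\sqrt\kappa+n^{7/4}\kappa\sqrt{\log n})$ entries in expectation on every instance. For $\kappa=\sqrt n$, these bounds are $\Omega(n^{5/2}/\log n)$ and $O(n^{9/4}\sqrt{\log n})$. This separation concerns all functions satisfying A1. We do not claim a lower bound within $\mathcal F$.

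## 7 Conclusion and future work

RASD keeps the $O(n)$ iteration cost of RRSD on $\mathcal F$ and replaces $\kappa$ by $\sqrt\kappa$ in the linear rate. Its low-rank steps also reduce the initial cost due to curvature from about $n^2\kappa$ gradient entries, which full-gradient methods cannot avoid, to $O(n^{7/4}\kappa\sqrt{\log n})$.

A gradient determines all entries of $F$, so Theorem 11 shows that a term nearly linear in $\kappa$ is needed for subspace methods as well. We have not shown that the exponent $7/4$ is optimal. The constants in (5) were chosen to keep the proofs short, and the algorithm has not been tested numerically. A finite-precision analysis and a version that keeps the factor triangular remain open.

## Appendix A. Proofs of the auxiliary lemmas

**Proof of Lemma 1.** Assume $D_0>0$ and write $X^\star=B_\star B_\star^\top$. The set
$$
\mathcal H=\{B_\star\operatorname{diag}(Y,I_{n-2})B_\star^\top:\ Y\in\mathbb P^2,\ \det Y=1\}
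$$
is a totally geodesic hyperbolic plane of curvature $-1/2$. Let $X$ be a point of $\mathcal S\cap\mathcal H$ farthest from $X^\star$, at distance $\rho>0$. By continuity, $f\ge f(X_0)$ on the circle of radius $\rho$ about $X^\star$ in $\mathcal H$. Hence $f(X)=f(X_0)$, and $X$ minimizes $f$ on this circle.

The circle has geodesic curvature $\gamma=\coth(\rho/\sqrt2)/\sqrt2\ge1/\sqrt2$. Let $\beta$ be the outward radial derivative of $f$ at $X$. The second derivative of $f$ along the unit-speed circle at $X$ is nonnegative and at most $L-\gamma\beta$. Thus $\beta\le\sqrt2L$. Strong convexity along the radius gives $D_0\le\beta\rho-\mu\rho^2/2\le L^2/\mu$. ∎

**Proof of Lemma 3.** For part 1, let $\phi(s)=f(Be^{-sU}B^\top)$. By convexity, $\{s\in[0,1/L]:\phi(s)\le\phi(0)\}$ is an interval $[0,\bar s]$. The corresponding segment lies in $\mathcal S$, so $\phi'(s)\le-(1-Ls)\|U\|_F^2$ on it. If $\bar s<1/L$, then $\phi'(\bar s)<0$, which contradicts maximality. Hence $\bar s=1/L$. Integrating gives a decrease of at least $\|U\|_F^2/(2L)\ge\frac\eta2\|U/L\|_F$.

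For part 2, let $\phi(s)=f(Be^{sZ}B^\top)$. Return $s=0$ if $\phi'(0)\ge-\eta$. Otherwise, since $\phi$ is convex and bounded below, the set $\{s>0:-\eta\le\phi'(s)\le-\eta/2\}$ is a compact interval $[s_1,s_2]$. Every point of this interval has the required properties.

The segment corresponding to $[0,s_2]$ lies in $\mathcal S$, so $s_2-s_1\ge h:=\eta/(2L)$. Evaluate $\phi'$ at $h,2h,4h,\dots$ until $\phi'\ge-\eta$. This happens at a point no larger than $h+2s_1$. If that point exceeds $s_2$, bisect until a point of $[s_1,s_2]$ is found. The procedure uses $O(\log(2+s_1/h))$ evaluations, each costing $O(n)$ iterations. ∎

**Proof of Lemma 4.** The map $F\mapsto F-(I-\Pi)F(I-\Pi)$ is an orthogonal projection, so $\langle F,U\rangle=\|U\|_F^2$.

By Lemma 2, an orthonormal basis $Y$ of the range of $\Pi$ and the product $FY$ can be found in $O(nkp)$ iterations. The range of $U$ lies in the span of the columns of $Y$ and $FY$. An eigendecomposition of $U$ with at most $2k$ terms therefore takes $O(nk^2)$ operations, and Lemma 2 bounds the cost of the move.

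For the probability bound, use an eigenbasis of $F$ ordered by the absolute eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. In this basis $\Omega$ is still standard Gaussian. Let $\Omega_1$ consist of its first $k$ rows. We have $\|\Omega_1^{-1}\|_F^2=\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ of $\Omega_1$ to the span of its other rows.

Each $d_i$ is distributed as the absolute value of a standard Gaussian. With probability at least $1-1/(2n)$, all of them are at least $1/(2n^2)$. By Markov's inequality, $\|\Omega\|_F^2\le2n^3$ with probability at least $1-1/(2n)$. On both events,
$$
\|\Omega\Omega_1^{-1}\|_{\rm op}^2\le8n^8\le2^p .
$$

Fix $i\le k$ with $\sigma_i>0$. For $x\in\mathbb R^k$ supported on its first $i$ coordinates, put $y=F^p\Omega\Omega_1^{-1}x$. The first $i$ coordinates of $y$ have squared norm at least $\sigma_i^{2p}\|x\|_2^2$. The coordinates $j$ with $\sigma_j^2<\sigma_i^2/2$ have total squared norm at most $\sigma_i^{2p}\|x\|_2^2$. So at least half of $\|y\|_2^2$ lies on coordinates with $\sigma_j^2\ge\sigma_i^2/2$, and $\|Fy\|_2\ge\frac12\sigma_i\|y\|_2$.

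These vectors $y$ form an $i$-dimensional subspace of the range of $\Pi$. Hence $\sigma_i(F\Pi)\ge\sigma_i/2$. Since $U\Pi=F\Pi$, we obtain $\|U\|_F\ge\|F\Pi\|_F\ge\frac12\|F\|_{(k)}$. ∎

**Proof of Lemma 5.** We use the following inequality of Ball, Carlen and Lieb (1994), valid for $q\ge2$:
$$
\|P+G\|_{S_q}^2+\|P-G\|_{S_q}^2\le2\|P\|_{S_q}^2+2(q-1)\|G\|_{S_q}^2 .
$$
Let $\psi=\|\cdot\|_{S_q}^2$. Convexity gives $\psi(P+G)\ge\psi(P)+\langle\nabla\psi(P),G\rangle$, and $n^{1/q}\le2$ gives $\|G\|_{S_q}\le2\|G\|_{\rm op}$. Therefore
$$
\psi(P-G)\le\psi(P)-\langle\nabla\psi(P),G\rangle+8q\|G\|_{\rm op}^2 .
$$
Expanding the Frobenius term of $K$ proves (6). In particular, $K$ is $\lambda$-smooth in the Frobenius norm with $\lambda=2/\Gamma^2+1/(2\delta^2)$, and $\lambda\eta^2\le2+k/2$.

To compute $\widehat P$, run gradient descent on $K$ from $P$ with step size $1/\lambda$. Stop when $\|\nabla K\|_F\le1/(4\eta)$ or when the total length of the steps reaches $8\eta$, shortening the last step if necessary.

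A step of length $t$ decreases $K$ by at least $t/2$ times the gradient norm at its start. No step increases the gradient norm. Indeed, if $H$ and $H'$ are the gradients before and after a step of size $\alpha\le1/\lambda$, co-coercivity gives $-\alpha\langle H'-H,H\rangle\ge\|H'-H\|_F^2/\lambda$, and so $\|H'\|_F\le\|H\|_F$.

The first two inequalities in (7) are immediate. The third is clear under the first stopping rule. Under the second, $K(P)-K(\widehat P)\ge4\eta\|\nabla K(\widehat P)\|_F$, so it holds as well.

Every unshortened step has length at least $1/(4\eta\lambda)$. There are therefore at most $32\lambda\eta^2+1=O(n)$ steps. All matrices involved are diagonal, so each step takes $O(n)$ operations. ∎
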